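# TALLY: Minimax Estimation of Master Predictor Degrees under Arbitrary Dependence, without Recovering the Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** A master predictor is one that influences many responses, and it is usually found by selecting predictor–response edges and counting them. In omics studies the network is dense, the responses are strongly dependent, and there are too few subjects to recover the edges. It has been unclear whether the count can be learned in this regime.

**Results:** For a Gaussian design with known covariance, we show that it can. Consider $N$ subjects and $Q\le N^{1+o(1)}$ responses of variance about $v$, with an arbitrary network and arbitrarily dependent errors. If the nonzero effects are independent and centred, with densities at most one, the minimax error for the fraction of responses that a predictor influences is
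$$(\Lambda/2+o(1))\sqrt{v/(N\log Q)},\qquad \Lambda\approx5.81 .$$
A polynomial-time estimator attains it. Independent errors are already least favourable, so dependence costs nothing, even in the constant. Without centring, a multiscale estimator loses only an iterated logarithm, and its overcount vanishes for every coefficient matrix. All degrees and all Fractional Influence Scores of a dense network can therefore be estimated consistently at any positive ratio of subjects to predictors.

## 1 Introduction

Multivariate regression is often used to find the few predictors that act on a large share of the outcomes. Peng et al. (2010) called these master predictors. Das et al. (2024) developed B-MASTER, a Bayesian procedure that selects microbe–metabolite edges by credible intervals. It then ranks the microbes by a weighted edge count, the Fractional Influence Score (FIS).

Counting selected edges is justified when the edges can be recovered. The theory in Das et al. (2024) accordingly assumes far fewer edges than subjects. Their application, however, has 220 subjects and 287 genera, and each genus is linked to between 19 and 136 of 249 metabolites. In dense networks of this kind, the other predictors act as noise comparable in size to a single effect. Dependence adds a second difficulty, because one chance correlation with a latent factor can make an inactive predictor look like a hotspot (Breitling et al., 2008).

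Our aim is to estimate the number of responses that each predictor influences without knowing which responses they are. Existing hub inference works through debiased edge estimates under sparsity (Zhang and Lu, 2021). Covariance-based methods estimate the mean squared effect of each predictor (Balasubramanian et al., 2013; Fengler et al., 2021), which does not separate many small effects from a few large ones.

The closest work concerns the proportion of nonzero normal means. Jin and Cai (2007) and Jin (2008) introduced Fourier estimators, whose logarithmic rates under independence were studied by Cai and Jin (2010) and Gugushvili et al. (2011). Carpentier and Verzelen (2019, 2021) treat sparsity testing, including in a single regression. Under strong dependence, the histogram used by the Fourier estimators remains random in the limit (Efron, 2007; Azriel and Schwartzman, 2015). The lower confidence bounds of Meinshausen and Bühlmann (2005) and Jeng (2023) allow general dependence, but their consistency requires signals that stand out from the noise. Factor adjustment (Fan et al., 2012; Wang et al., 2017) identifies the factors through sparsity or negative controls. Chen and Doerge (2012) combined it with Fourier estimation for certain covariance structures. To our knowledge, no optimal rate was known under arbitrary dependence.

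We propose TALLY, which gives each edge a noisy score whose averages are accurate. Our results are as follows.

1. For centred effects, TALLY attains the exact asymptotic minimax risk, uniformly over all dependence structures.
2. This risk is smaller by a factor of order $\sqrt{\log Q}$ than the lower bound for classifying edges, and the gap persists in noiseless regression. The gain is analogous to the one for support size estimation (Valiant and Valiant, 2011).
3. For effects with arbitrary means, signs and tails, a multiscale version is within a factor $\log\log Q$ of the same rate. It needs no sparsity, minimum signal strength or negative controls.
4. The FIS is uniformly estimable when the numbers of subjects, predictors and responses are of the same order.

Section 2 defines the method, Section 3 states the theorems, and Section 4 discusses their scope. The proofs are in the Supplement.

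## 2 TALLY

### 2.1 Model

We observe $X\in\mathbb R^{N\times P}$, with columns $x_p$, and
$$Y=XB+E\in\mathbb R^{N\times Q},\qquad B=(\beta_{pq}).$$
The network $A_{pq}=\mathbf 1\{\beta_{pq}\ne0\}$ is fixed and unknown. For $w\in[0,1]^Q$, define
$$D_p(w)=\frac1Q\sum_q w_qA_{pq},\qquad h_q=\sum_pA_{pq},\qquad \mathrm{FIS}(p)=\sum_q\frac{A_{pq}}{h_q}.$$
The *degree* of predictor $p$ is $D_p=D_p(\mathbf 1)$. Other weights give, for example, its degree within a pathway.

The rows of $X$ are independent $N(0,\Omega^{-1})$ vectors with $\Omega$ known, as in the model-X framework (Candès et al., 2018). We scale the predictors so that $\Omega_{pp}=1$.

Fix $p$. Let $\theta\in\mathbb R^Q$ be row $p$ of $B$, and let $W=Y-x_p\theta^\top$ collect the other predictors and the errors. Put $n=\min(N,Q)$ and $\lambda=\log n$. The method takes as input a number $v\ge N/\lambda$, chosen so that the event
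$$\mathcal E_p=\Big\{\max_q\|W_{\cdot q}\|^2\le Nv\Big\}$$
is likely. In a dense network with effects of order one, $v$ is typically of order $P$.

### 2.2 Reduction to a Sequence Model

The vector $u=X\Omega e_p$ is standard Gaussian and independent of the other columns $X_{-p}$. Moreover, $x_p-u$ is a function of $X_{-p}$. Set
$$N_1=\lceil N/\lambda\rceil,\qquad N_2=N-N_1-2,\qquad \gamma=\lambda^{-8},\qquad \tau^2=\frac{Nv}{(N-1)N_2}.$$

- Choose a hyperplane $H\subset\mathbb R^N$ orthogonal to $x_p-u$, as a function of that vector.
- Draw a uniformly random subspace $H_0\subset H$ of dimension $N_1+1$. Let $P_1$ project onto $H_0\cap u^\perp$, and let $P_2$ project onto $H\cap H_0^\perp$.
- Compute
$$z=\frac{Y^\top P_2u}{\|P_2u\|^2},\qquad \Sigma=(1-2\gamma)\frac{Y^\top P_1Y}{N_1N_2}.$$
- Divide the responses into fixed blocks with sizes between $m_0=\lceil n/\lambda^{20}\rceil$ and $2m_0$.

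On each block, $z$ is approximately $N(\theta,\Sigma)$, with $\Sigma_{qq}\le\tau^2\sim v/N$ (Lemma S1). From now on, $z$, $\theta$ and $\Sigma$ are restricted to one block, of size $m$.

### 2.3 Edge Scores

Let $\mathcal B_\omega$ be the space of real, continuous, integrable functions $k$ whose Fourier transform $\hat k(t)=\int k(x)e^{-itx}dx$ vanishes outside $[-\omega,\omega]$. For $k\in\mathcal B_\omega$ and $s\ge0$, define
$$K_s(x)=\frac1{2\pi}\int\hat k(t)\,e^{st^2/2+itx}\,dt .$$
Then $K_0=k$, and for standard normal $Z$,
$$\mathbb E\,K_{s+s'}(x+\sqrt{s'}Z)=K_s(x).\tag{1}$$

**Spectral scores.** Let $k_*$ attain
$$\Lambda=\min\{\|k\|_1:\ k\in\mathcal B_1,\ k(0)=1\}.$$
Hörmander and Bernhardsson (1993) showed that the minimum is attained, and their computation gives $\Lambda\approx5.81$.

Take $\omega=\tau^{-1}\sqrt{\log(m/\lambda^{13})}$ and $k(x)=k_*(\omega x)$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $\lambda^8\tau^2$. With $s_q=(\Sigma-\Pi\Sigma)_{qq}$, define
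$$\hat A_q=1-K_{s_q}\big((z-\Pi z)_q\big)+\tfrac12\textstyle\int k .$$

**Multiscale scores.** If the effects are not centred, $\Pi z$ absorbs part of $\theta$, and the realised factors must instead be found by a search. A single cut of the spectrum is then insufficient. Searching over $r$ factors costs about $r$ units of entropy, while the remaining noise may have only about $r$ effective coordinates. Deconvolution also amplifies that noise by a power of $m$. We therefore give each response its own cut, beyond which its variance accumulates slowly.

Divide $z$ by $\tau$ and $\Sigma$ by $\tau^2$, and set
$$\ell=\log m,\quad \omega=\frac{\sqrt\ell}{4},\quad \kappa=\frac{8}{\log_2m},\quad G=\lceil22\log_2\ell\rceil,\quad J=\lceil4\log\ell\rceil,\quad\delta=\frac{6J}{\omega}.$$
Let $k$ be the convolution of $\mathbf 1_{[-2\delta,2\delta]}$ with the probability density proportional to $\{\sin(3x/\delta)/x\}^{2J}$.

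Order the eigenvalues of $\Sigma$ decreasingly. Let $\Sigma^{(j)}$ be the part of its spectral decomposition with indices in $(2^{j-1},2^j]$, for $j\ge0$. Let $V_a$ be the span of the first $2^a$ eigenvectors.

- For each $q$, let $a(q)$ maximise $\sum_{j\le a}\Sigma^{(j)}_{qq}-\kappa a$ over the integers $a\ge a_0=\lceil\frac14\log_2m\rceil$.
- Put $I_a=\{q:a(q)=a\}$ and $s_q=\sum_{j>a(q)+G}\Sigma^{(j)}_{qq}$.
- Let $\hat\eta^a$ maximise $\sum_{q\in I_a}K_{s_q}(z_q-\eta_q)$ over $\eta\in V_a$ with $\|\eta\|\le m$.
- For $q\in I_a$, define $\tilde A_q=1-K_{s_q}(z_q-\hat\eta^a_q)$.

**Degree estimates.** In each block, truncate $m^{-1}\sum_qw_q\hat A_q$ to $[0,1]$. Averaging over the blocks with weights $m/Q$ gives $\hat D_p(w)$. The scores $\tilde A_q$ give $\tilde D_p(w)$ in the same way.

### 2.4 Computational Scalability

Once $u$ is formed, the spectral estimator needs $O(N^2(N+Q))$ arithmetic operations and $Q$ one-dimensional integrals per predictor. Predictors can be processed in parallel. The multiscale estimator involves a nonconvex search in up to $2m^{3/8}$ dimensions, and we do not claim that it runs in polynomial time.

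## 3 Theoretical Properties

Throughout, $n\to\infty$, and $P$ and $Q$ are bounded by a fixed power of $n$. We use the following assumptions.

- **(A1) Design.** The design is as in Section 2.1 and is independent of $(B,E)$.
- **(A2) Scale.** $\Pr(\mathcal E_p)\ge1-1/N$.
- **(A3) Generic effects.** The nonzero entries of row $p$ are independent of each other and of $(B_{-p},E)$. Each has a density bounded by one. These densities are unknown and may all differ.
- **(A4) Centring.** These entries have mean zero and variance at most $\lambda$.

The errors may be non-Gaussian and dependent across both responses and subjects. The bound in (A3) only fixes the units: a density bound $L$ multiplies the rates by $L$.

Some genericity is necessary. Suppose that all responses share one Gaussian error vector with variance of order $N$. Then $\theta=0$ and $\theta=\mathbf 1$ cannot be distinguished consistently, although their degrees are $0$ and $1$.

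**Theorem 1 (Degree estimation under arbitrary dependence).** *Uniformly over all models satisfying (A1)–(A4) and all fixed $w\in[0,1]^Q$,*
$$\mathbb E\,|\hat D_p(w)-D_p(w)|\le\Big(\frac\Lambda2+o(1)\Big)\sqrt{\frac{v}{N\log n}} .$$

**Theorem 2 (Matching lower bounds).** *Let $\Omega=I$, and take suprema over the laws of row $p$ that satisfy (A3) and (A4).*

*(i) Suppose that $v/(N\log Q)\to0$, the other rows are zero, and the errors are independent $N(0,(1-N^{-1/4})v)$. Then (A2) holds, and every estimator $\check D$ satisfies*
$$\sup\mathbb E\,|\check D-D_p|\ge\Big(\frac\Lambda2-o(1)\Big)\sqrt{\frac{v}{N\log Q}} .$$

*(ii) Suppose that $E=0$, that $s\ge2N+2$ other rows have independent $N(0,1)$ entries, and that the remaining rows are zero. Then (A2) holds with $v=2s$, and every estimator satisfies*
$$\sup\mathbb E\,|\check D-D_p|\ge c\min\big\{1,\sqrt{s/(N\log Q)}\big\}.$$

*(iii) In either setting, every edge selection rule $\check A$ satisfies*
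$$\sup\,\frac1Q\sum_q\Pr(\check A_{pq}\ne A_{pq})\ge c\min\big\{1,\sqrt{v/N}\big\}.$$

Theorems 1 and 2(i) match, including the constant, when $Q\le N^{1+o(1)}$. They match up to a constant factor for all polynomial $Q$. In the noiseless setting (ii), the degree is consistently estimable if and only if $N\log Q/s\to\infty$, whereas a fixed fraction of the edges is always misclassified.

**Theorem 3 (Arbitrary effects).** *Assume (A1). Each of the following holds on $\mathcal E_p$, outside an event of probability at most $e^{-\lambda^2/10}$.*

*(i) (No spurious master predictors.) For any $B$,*
$$\tilde D_p\le D_p+C\lambda^{-2}.$$

*(ii) (Near-minimax accuracy.) Suppose that (A3) holds. Let $w\in[0,1]^Q$ be fixed, or random with $(B,E,w)$ independent of $X$. Then*
$$|\tilde D_p(w)-D_p(w)|\le C\,\log\log n\,\sqrt{\frac{v}{N\log n}} .$$

The exceptional probability is smaller than every power of $n$. Theorem 3 therefore holds for all predictors simultaneously on $\bigcap_p\mathcal E_p$.

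**Theorem 4 (Uniform recovery of degrees and FIS).** *Let $N\asymp P\asymp Q$. Assume (A1), with the eigenvalues of $\Omega$ bounded above and below, and assume (A3) for every row. Suppose that, for known constants $c_0,C_0>0$, we have $\min_qh_q\ge c_0P$, and that*
$$\max_q\big(\|B_{\cdot q}\|^2+\|E_{\cdot q}\|^2/N\big)\le C_0N$$
*with probability tending to one. Then there is an estimator $\widetilde{\mathrm{FIS}}$ such that, with probability tending to one,*
$$\max_p|\tilde D_p-D_p|+\max_p|\widetilde{\mathrm{FIS}}(p)-\mathrm{FIS}(p)|\le C\,\frac{\log\log N}{\sqrt{\log N}} .$$

Theorem 4 covers the synthetic model of Das et al. (2024, Section 3.2), where $N=P=Q$. It also covers that model with any smaller fixed ratio $N/P$.

## 4 Discussion

The degree of a predictor can be learned at sample sizes where its edges cannot, and dependence among the responses does not change the first-order risk for centred effects. The reason is that generic effects lie far from any fixed low-dimensional space. Strong dependence is confined to such a space, and the weak dependence that remains averages out.

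The argument also applies outside regression. With $\zeta=e=0$, Lemmas S2 and S3 estimate the proportion of nonzero normal means under any known covariance matrix.

The results have three limitations. First, the design distribution must be Gaussian and known. Second, the tuning constants are chosen for asymptotic proofs, and we make no numerical claim for cohorts of a few hundred subjects. Theorem 2 shows that slow convergence is intrinsic under (A3). Third, for uncentred effects we have not determined whether the factor $\log\log n$ is necessary, or whether the same rate is attainable in polynomial time.

# Supplementary Material

## Notation

The letters $c$ and $C$ denote positive constants, and all inequalities are asserted for sufficiently large $n$ or $m$. We use two standard facts.

**(F1) Gaussian concentration** (Boucheron et al., 2013, Theorem 5.5). If $\xi\sim N(0,S)$ and $f$ is $L$-Lipschitz, then
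$$\mathbb E\,e^{t(f(\xi)-\mathbb Ef(\xi))}\le e^{t^2L^2\|S\|_{\rm op}/2}.$$
In particular, $\operatorname{Var}f(\xi)\le L^2\|S\|_{\rm op}$.

**(F2) Random projections** (Vershynin, 2018, Lemma 5.3.2, with a $1/4$-net). Let $R$ project onto a uniformly random $r$-dimensional subspace of $\mathbb R^d$, and fix a subspace of dimension at most $m$. With probability at least $1-2\cdot9^me^{-c\gamma^2r}$, every $x$ in the fixed subspace satisfies
$$(1-\gamma)\|x\|^2\le (d/r)\|Rx\|^2\le(1+\gamma)\|x\|^2 .$$

Both kernels of Section 2.3 satisfy
$$\|K_s'\|_\infty\le\omega\, e^{s\omega^2/2}.\tag{S1}$$
For the spectral kernel, this follows from $|\hat k|\le\Lambda/\omega\le2\pi/\omega$. The multiscale kernel has bandwidth $6J/\delta=\omega$, and the bound follows from $|t\hat k(t)|\le2$.

## S1 The Sequence Model

**Lemma S1 (Reduction).** *Assume (A1), and let $(B,E,w)$ be independent of $X$. There are a $\sigma$-field $\mathcal F$, with respect to which $\theta$, $w$ and $\Sigma$ are measurable, and an event $\mathcal G\in\mathcal F$ with $\Pr(\mathcal E_p\setminus\mathcal G)\le e^{-\sqrt N}$, such that the following holds on $\mathcal G$ for each block. We have $\Sigma_{qq}\le\tau^2$ and*
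$$z=\theta+\zeta+\xi+e.$$
*Conditionally on $\mathcal F$:*

*(a) $\xi\sim N(0,\Sigma)$, and $\zeta$ is an independent centred Gaussian vector with coordinate variances at most $4\gamma\tau^2$;*

*(b) $\mathbb E\|e\|\le C\tau\sqrt{m/N}$;*

*(c) with probability at least $1-e^{-\lambda^2/9}$, both $\|\zeta\|\le\tau\sqrt m/\lambda^3$ and $\|e\|\le\tau m^{1/4}$.*

*Under (A3), $\theta$ is independent of $(\mathbf 1_{\mathcal G},\Sigma,\zeta)$.*

*Proof.* Let $\mathcal F$ be generated by $(X_{-p},B,E,w,H_0)$ and the projection of $u$ onto $H_0$. Given $\mathcal F$, the vector $P_2u$ is standard Gaussian on a space of dimension $N_2$.

Since $H\perp x_p-u$, we have $P_1x_p=0$ and $P_2x_p=P_2u$. Hence $Y^\top P_1Y=W^\top P_1W$, and $z=\theta+\xi^\circ+e$, where
$$\xi^\circ=\frac{W^\top P_2u}{N_2},\qquad e=\Big(\frac{N_2}{\|P_2u\|^2}-1\Big)\xi^\circ .$$
Given $\mathcal F$, the vector $\xi^\circ$ is centred Gaussian with covariance $\Sigma^\circ=W^\top P_2W/N_2^2$.

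Let $P_H$ project onto $H$, and put $\Gamma=W^\top P_HW/\{(N-1)N_2\}$. On $\mathcal E_p$ we have $\Gamma_{qq}\le\tau^2$. Given $(W,H)$, each of $P_1$ and $P_2$ projects onto a uniformly random subspace of $H$. Let $\mathcal G$ be the event that $\mathcal E_p$ holds and that, on every block, both $\Sigma^\circ$ and $\Sigma/(1-2\gamma)$ lie between $(1-\gamma)\Gamma$ and $(1+\gamma)\Gamma$. Since $\gamma^2N_1\ge N/\lambda^{17}$ and $m\le2N/\lambda^{20}+2$, (F2) gives the stated bound on $\Pr(\mathcal E_p\setminus\mathcal G)$.

On $\mathcal G$ we have $\Sigma\preceq\Gamma$ and $0\preceq\Sigma^\circ-\Sigma\preceq4\gamma\Gamma$. After enlarging the probability space, we may therefore write $\xi^\circ=\xi+\zeta$ as in (a). The construction uses only $W$, $X$ and external randomness, which proves the final assertion.

Part (b) follows from Cauchy–Schwarz, because $\mathbb E(N_2/\chi^2_{N_2}-1)^2\le C/N$ and $\mathbb E\|\xi^\circ\|^2\le2m\tau^2$.

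For (c), we have $\max_q|\zeta_q|\le\tau/\lambda^3$ except with probability $2me^{-\lambda^2/8}$. Also, $\max_q|\xi^\circ_q|\le\tau m^{1/8}$ and $|N_2/\|P_2u\|^2-1|\le N^{-3/8}$ except with probability $Cme^{-cm^{1/4}}$. On these events, $\|e\|\le\tau m^{5/8}N^{-3/8}\le\tau m^{1/4}$. ∎

## S2 Theoretical Results and Proofs

### S2.1 Centred effects

**Lemma S2 (Spectral scores).** *Fix $\Sigma$ with $\Sigma_{qq}\le\tau^2$, and let $z=\theta+\zeta+\xi+e$ satisfy (a) and (b) of Lemma S1. Suppose that $\theta$ is independent of $(\zeta,\xi)$, with entries as in (A3) and (A4). Then, for fixed $w\in[0,1]^m$,*
$$\mathbb E\Big|\frac1m\sum_qw_q\big(\hat A_q-\mathbf 1\{\theta_q\ne0\}\big)\Big|\le\frac{\Lambda}{2\omega}+C\lambda^{-2}.$$

*Proof.* We have $e^{\omega^2\tau^2}=m/\lambda^{13}$, $\omega\tau\le\sqrt\lambda$ and $\omega\le\lambda$. We simplify the statistic $m^{-1}\sum_qw_qK_{s_q}((z-\Pi z)_q)$ in four steps.

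*Step 1: Remove $e$.* By (S1), the expected change is at most
$$\omega e^{\omega^2\tau^2/2}\,\mathbb E\|e\|/\sqrt m\le C\lambda^{-6}.$$

*Step 2: Average over $\xi$.* The covariance of $(I-\Pi)\xi$ has diagonal $(s_q)$ and operator norm at most $\lambda^8\tau^2$. By (F1) and (S1), the conditional variance of the statistic is at most
$$\lambda^8\tau^2\omega^2e^{\omega^2\tau^2}/m\le\lambda^{-4}.$$
By (1), its conditional mean is $m^{-1}\sum_qw_qk\big(((I-\Pi)(\theta+\zeta))_q\big)$.

*Step 3: Remove $\Pi\theta$ and $\zeta$.* Since $\operatorname{tr}\Sigma\le m\tau^2$, the rank of $\Pi$ is at most $m/\lambda^8$. Independence and centring give
$$\mathbb E\|\Pi\theta\|^2=\sum_q\Pi_{qq}\operatorname{Var}\theta_q\le m/\lambda^7 .$$
Replacing the arguments of $k$ by $\theta_q$ therefore costs at most $\omega(\lambda^{-7/2}+2\tau\sqrt\gamma)\le C\lambda^{-5/2}$.

*Step 4: Average over $\theta$.* The kernel is bounded by a constant, so replacing each $k(\theta_q)$ by its mean costs $O(m^{-1/2})$.

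It remains to bound the bias. If $\theta_q=0$, then $k(\theta_q)=1$. Otherwise, the density bound gives $-\int k_-\le\mathbb Ek(\theta_q)\le\int k_+$. In both cases,
$$\Big|1-\mathbb Ek(\theta_q)+\tfrac12\textstyle\int k-\mathbf 1\{\theta_q\ne0\}\Big|\le\tfrac12\|k\|_1=\dfrac{\Lambda}{2\omega}.\qquad∎$$

*Proof of Theorem 1.* On $\mathcal G$, apply Lemma S2 to each block, conditionally on $(\Sigma,\Sigma^\circ)$. Truncation to $[0,1]$ cannot increase the error, and it bounds the contribution of $\mathcal G^c$ by $2/N$. Finally,
$$1/\omega=(1+o(1))\sqrt{v/(N\lambda)},$$
and $\sqrt{v/(N\lambda)}\ge1/\lambda$, so the remainder terms are negligible. ∎

### S2.2 Arbitrary effects

**Lemma S3 (Multiscale scores).** *Fix $\Sigma$ with $\Sigma_{qq}\le1$. There is a subspace $\mathcal V\subset\mathbb R^m$, depending only on $\Sigma$ and of dimension at most $\sqrt m$, with the following property.*

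*Fix $\theta\in\mathbb R^m$, $w\in[0,1]^m$ and $\zeta$ with $\|\zeta\|\le\sqrt m/\ell^3$. Let $z=\theta+\zeta+\xi+e$, where $\xi\sim N(0,\Sigma)$ and $e$ is any random vector. Put*
$$T=\max_{\eta\in\mathcal V}\#\{q:\theta_q\ne0,\ |\theta_q+\zeta_q-\eta_q|\le3\delta\}.$$
*On $\{\|e\|\le m^{1/4}\}$, outside an event of probability at most $e^{-m^{1/5}}$,*
$$\sum_q\tilde A_q\le\|\theta\|_0+\frac{Cm}{\ell^2},\qquad\Big|\sum_qw_q\big(\tilde A_q-\mathbf 1\{\theta_q\ne0\}\big)\Big|\le2T+\frac{Cm}{\ell^2}.$$

*Proof.*

*Step 1: The kernel.* We have
$$\int\Big(\frac{\sin y}y\Big)^{2J}dy\ge J^{-1/2},\qquad\int_{|y|>3}y^{-2J}dy=\frac{6\cdot9^{-J}}{2J-1}.$$
The smoothing density therefore has mass at most $6\cdot 9^{-J}\le\ell^{-4}$ outside $[-\delta,\delta]$. Consequently,
$$0\le k\le1,\qquad k\ge1-\ell^{-4}\ \text{ on }[-\delta,\delta],\qquad k\le\ell^{-4}\ \text{ off }[-3\delta,3\delta].\tag{S2}$$

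*Step 2: The cuts.* The choice of $a(q)$ is a discrete form of Riesz's rising sun lemma. Comparing $a=a(q)$ with $a+t$ gives
$$\sum_{a<j\le a+t}\Sigma^{(j)}_{qq}\le\kappa t\qquad(q\in I_a,\ t\ge1).\tag{S3}$$
Comparing $a(q)$ with $a_0$ gives $a(q)\le a_0+1/\kappa$. Thus there are at most $\ell$ nonempty groups, and each has $m^{1/4}\le2^a\le2m^{3/8}$.

Since $\operatorname{tr}\Sigma\le m$, we also have $\|\Sigma^{(j)}\|_{\rm op}\le m2^{1-j}$. The parameters satisfy $e^{\omega^2\kappa}=\sqrt2$ and $e^{\omega^2/2}=m^{1/32}$.

Let $\mathcal V$ consist of the vectors that agree on each $I_a$ with some element of $V_{a+G}$. Its dimension is at most $4m^{3/8}2^G\le\sqrt m$.

*Step 3: Concentration at a fixed shift.* Write $\xi=\sum_j\xi^{(j)}$, with independent $\xi^{(j)}\sim N(0,\Sigma^{(j)})$. Fix a group $I_a$, and define the leading part and the buffer by
$$\xi^{\rm L}=\sum_{j\le a}\xi^{(j)},\qquad\xi^{\rm B}=\sum_{a<j\le a+G}\xi^{(j)}.$$
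For $\eta\in V_a$, let $b(\eta)=\theta+\zeta+\xi^{\rm L}+\xi^{\rm B}-\eta$, and set
$$F_w(\eta)=\sum_{q\in I_a}w_qK_{s_q}(z_q-\eta_q),\qquad\bar F_w(\eta)=\sum_{q\in I_a}w_qk(b_q(\eta)).$$

Condition on $(\xi^{\rm L},\xi^{\rm B})$, and reveal the remaining bands one at a time. For $t\ge G$, put $s_{q,t}=\sum_{G<i\le t}\Sigma^{(a+i)}_{qq}$ and
$$M_t=\sum_{q\in I_a}w_qK_{s_{q,t}}\Big(b_q(\eta)+\sum_{G<i\le t}\xi_q^{(a+i)}\Big).$$
By (1), $M_t$ is a martingale. It starts at $\bar F_w(\eta)$ and ends at the value of $F_w(\eta)$ with $e=0$.

By (S1) and (S3), $M_t$ is a Lipschitz function of $\xi^{(a+t)}$, with squared Lipschitz constant at most $m\omega^22^{t/2}$. This grows more slowly than the band norms decay, as in the $L^2$ phase of complex multiplicative chaos (Lacoin et al., 2015). Applying (F1) to each increment shows that the total change is sub-Gaussian, with variance proxy
$$\sum_{t>G}m\omega^22^{t/2}\cdot m2^{1-a-t}\le5m^2\omega^22^{-a-G/2}\le\frac{m^2}{2\cdot2^a\,\ell^{10}} .$$
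Its absolute value therefore exceeds $m/\ell^4$ with probability at most $2\exp(-2^a\ell^2)$.

*Step 4: Uniformity over shifts.* The ball of radius $m$ in $V_a$ has a $1$-net with at most $(3m)^{2^a}$ points. Both $F_w$ and $\bar F_w$ are $\omega m^{17/32}$-Lipschitz in $\eta$. Restoring $e$ changes $F_w$ by at most $\omega m^{25/32}$. A union bound over the net gives
$$\sup_{\eta\in V_a,\ \|\eta\|\le m}|F_w(\eta)-\bar F_w(\eta)|\le2m/\ell^4,\tag{S4}$$
except with probability at most $e^{-m^{1/4}}$. We use (S4) both for the given weights and for $w=\mathbf 1$.

*Step 5: The true shift captures the zeros.* Let $\mathcal N=\{q:\theta_q=0\}$. For $q\in I_a$, (S3) gives
$$\operatorname{Var}\xi^{\rm B}_q\le\kappa G\le180(\log\ell)/\ell,$$
whereas $\delta\ge96(\log\ell)/\sqrt\ell$. By (S2) and the Gaussian tail bound, $\mathbb Ek(\xi_q^{\rm B})\ge1-2\ell^{-4}$.

The covariance of $\xi^{\rm B}$ has operator norm at most $m2^{-a}$. By (F1),
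$$\sum_{q\in I_a\cap\mathcal N}k(\xi^{\rm B}_q)\ge|I_a\cap\mathcal N|-3m/\ell^4,$$
except with probability $\exp(-2^a\ell^{-9})$. Also, $\|\xi^{\rm L}\|\le m$ except with probability $2me^{-m/2}$, so $\xi^{\rm L}$ is an admissible shift.

The maximality of $\hat\eta^a$, together with (S4) and $k\ge0$, now gives
$$\bar F_{\mathbf 1}(\hat\eta^a)\ge\bar F_{\mathbf 1}(\xi^{\rm L})-\frac{4m}{\ell^4}\ge|I_a\cap\mathcal N|-\frac{7m}{\ell^4}-\omega\sum_{q\in I_a}|\zeta_q| .\tag{S5}$$

*Step 6: Summation over groups.* The exceptional probabilities add up to at most $e^{-m^{1/5}}$. For $q\in I_a$, put $k_q=k(b_q(\hat\eta^a))\in[0,1]$. Summing (S4) and (S5) over the groups gives
$$\Big|\sum_qw_q(1-\tilde A_q-k_q)\Big|\le\frac{2m}{\ell^3},\qquad\sum_qk_q\ge|\mathcal N|-\frac m{\ell^2}.\tag{S6}$$
With $w=\mathbf 1$, these two inequalities prove the first claim.

For each group, $\hat\eta^a-\xi^{\rm L}-\xi^{\rm B}$ lies in $V_{a+G}$. Hence $k_q=k(\theta_q+\zeta_q-\eta_q)$ for a single $\eta\in\mathcal V$, and (S2) gives $\sum_{q\notin\mathcal N}k_q\le T+m/\ell^4$. It follows that
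$$\sum_q\big|k_q-\mathbf 1\{q\in\mathcal N\}\big|=|\mathcal N|-\sum_qk_q+2\sum_{q\notin\mathcal N}k_q\le2T+\frac{2m}{\ell^2}.$$
Together with the first inequality in (S6), this proves the second claim. ∎

**Lemma S4 (Generic effects avoid small subspaces).** *Fix $\mathcal V$ and $\zeta$ as in Lemma S3. Suppose that $\theta$ has a fixed support, on which its entries are independent with densities at most $L$. Then $T\le6L\delta m+m^{7/8}$ with probability at least $1-e^{-\sqrt m}$.*

*Proof.* For each fixed $\eta$, the count that defines $T$ has mean at most $6L\delta m$.

For fixed $\theta$, the vector of indicators in the count is constant on each face of an arrangement of at most $2m$ hyperplanes in $\mathcal V$. It therefore takes at most $(Cm)^{\sqrt m}$ values as $\eta$ varies. Symmetrisation and the maximal inequality for Rademacher sums give
$$\mathbb ET\le6L\delta m+Cm^{3/4}\sqrt\ell .$$
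Changing one entry of $\theta$ changes $T$ by at most one. The bounded differences inequality completes the proof. ∎

*Proof of Theorem 3.* In each block, condition on $(\mathcal F,\zeta)$ and apply Lemma S3 to $z/\tau$. Its hypotheses hold by Lemma S1(a) and (c), since $\ell\le\lambda$. The first inequality of Lemma S3 gives (i), because $\ell\sim\lambda$.

Under (A3), $\theta$ is independent of $(\mathbf 1_{\mathcal G},\mathcal V,\zeta)$, and the nonzero entries of $\theta/\tau$ have densities at most $\tau$. Lemma S4 and the second inequality of Lemma S3 bound the error of each block average by
$$12\tau\delta+C\lambda^{-2}\le C\log\lambda\,\sqrt{v/(N\lambda)}.$$
This gives (ii). There are at most $Q$ blocks, so the total exceptional probability is at most $e^{-\lambda^2/10}$. ∎

### S2.3 Lower bounds

**Lemma S5 (A least favourable pair).** *Let $1/(2\lambda)\le\sigma^2\le\log Q$, and set*
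$$\omega=24+\sigma^{-1}\sqrt{\log Q+\sqrt{\log Q}},\qquad\alpha=\frac{\Lambda}{\omega+\Lambda}.$$
*There are even probability densities $f_0,f_1\le1$, with variances at most $C$, such that the following holds. Let $\nu_0=f_0$ and $\nu_1=\alpha\delta_0+(1-\alpha)f_1$, where $\delta_0$ is the point mass at zero. Then the total variation distance between the $Q$-fold products of $\nu_0*N(0,\sigma^2)$ and $\nu_1*N(0,\sigma^2)$ tends to zero.*

*Proof.* By scaling, $(\Lambda/\omega)|k(0)|\le\|k\|_1$ for all $k\in\mathcal B_\omega$. The Hahn–Banach theorem gives a real function $\varphi$ with $|\varphi|\le1$ and
$$\int k\varphi=\frac\Lambda\omega\,k(0)\qquad(k\in\mathcal B_\omega).\tag{S7}$$
Averaging $\varphi$ with its reflection makes it even.

Let $\psi(x)=\{\sin(4x)/(4x)\}^6$. Then $\psi\in\mathcal B_{24}$, $0\le\psi\le\psi(0)=1$ and $\int\psi\le\pi/4$. Define
$$f_1=\tfrac12\psi(1-\varphi)+c_1(1-\psi)(1+x^2/100)^{-2},\qquad f_0=(1-\alpha)(f_1+\psi\varphi),$$
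where $c_1\in[0.01,1]$ is chosen so that $\int f_1=1$. By (S7), $\int f_0=(1-\alpha)(1+\Lambda/\omega)=1$. Both functions are even, take values in $[0,1]$, and have bounded second moments.

The signed measure
$$\mu=\nu_0-\nu_1=(1-\alpha)\{\psi\varphi-(\Lambda/\omega)\delta_0\}$$
is even and satisfies $\int(1+x^2)\,d|\mu|\le C$. Applying (S7) to $\psi(x)\cos(tx)$ shows that $\hat\mu(t)=0$ for $|t|\le\omega-24$.

Let $g_i$ be the density of $\nu_i*N(0,\sigma^2)$. We have $f_0(x)\ge c\min(x^2,1)(1+x^2)^{-2}$. In the formula $g_0(x)=\mathbb Ef_0(x+\sigma Z)$, restrict to the event that $Z$ has the sign of $x$ and $1\le|Z|\le2$. This gives
$$g_0(x)\ge c\lambda^{-3}(1+x^2)^{-2}.$$
The function $\hat\mu$ and its first two derivatives are bounded. By Plancherel's theorem,
$$\int\frac{(g_1-g_0)^2}{g_0}\le C\lambda^3\int\Big|\Big(1-\frac{d^2}{dt^2}\Big)\big(\hat\mu(t)e^{-\sigma^2t^2/2}\big)\Big|^2dt\le\lambda^Ce^{-\sigma^2(\omega-24)^2}=o(1/Q).$$
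The $\chi^2$ divergence between the products therefore tends to zero. ∎

*Proof of Theorem 2.* In both settings, (A2) follows from $\chi^2$ tail bounds. Given $X$, the data reduce by sufficiency to independent observations $z_q\sim N(\theta_q,\sigma_X^2)$.

Draw the entries of $\theta$ independently from $\nu_0$ or from $\nu_1$. Conditionally on the support, (A3) and (A4) hold. Under $\nu_0$ we have $D_p=1$, and under $\nu_1$ we have $\mathbb E|D_p-(1-\alpha)|\le Q^{-1/2}$. Additional noise can only reduce total variation. Lemma S5 and the two-point inequality therefore give
$$\sup\mathbb E|\check D-D_p|\ge(1-o(1))\,\frac\alpha2\,\Pr(\sigma_X\ge\sigma)-Q^{-1/2}.\tag{S8}$$
Here $\alpha\ge c/\lambda$, so the last term is negligible.

(i) We have $\sigma_X^2=(1-N^{-1/4})v/\|x_p\|^2$. Take $\sigma^2=(1-3N^{-1/4})v/N$. Then $\Pr(\sigma_X\ge\sigma)\to1$ and $\alpha=(\Lambda+o(1))\sqrt{v/(N\log Q)}$, and (S8) proves the claim.

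(ii) Let $S$ index the $s$ Gaussian rows. Then $\sigma_X^{-2}=x_p^\top(X_SX_S^\top)^{-1}x_p$, which has mean $N/(s-N-1)\le2N/s$. Take $\sigma^2=\min\{s/(4N),\log Q\}$. Markov's inequality gives $\Pr(\sigma_X\ge\sigma)\ge1/2$, and (S8) proves the claim.

(iii) Let each $\theta_q$ independently equal zero with probability $1/2$, and otherwise be uniform on $[-1/2,1/2]$. At noise level $\sigma$, both conditional densities of $z_q$ are at least $c\min(1,1/\sigma)$ on $[-\sigma,\sigma]$. The Bayes error for each edge is therefore at least $c\min(\sigma,1)$. This error cannot decrease with additional noise, so the values of $\sigma$ used in (i) and (ii) prove the claim. ∎

### S2.4 Fractional Influence Scores

*Proof of Theorem 4.* With probability tending to one, $\|X\|_{\rm op}\le C\sqrt N$. All the events $\mathcal E_p$ then hold with $v=CN$, for the full sample and for either half of it. The bound on the degrees follows from Theorem 3.

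*Step 1: Estimate $h_q$ from the first half.* In this step, $X$, $y$ and $\varepsilon$ denote the design, response $q$ and its error on the first $N'=\lfloor N/2\rfloor$ subjects. Put
$$U=X\Omega^{1/2},\qquad b=\Omega^{-1/2}B_{\cdot q},\qquad d=b/\|b\|,\qquad g=Ud.$$
The matrix $U$ is standard Gaussian, and $y=\|b\|g+\varepsilon$. Since $U(I-dd^\top)$ is independent of $g$ given $(B,E)$, we can write
$$U^\top y=(g^\top y)\,d+\|y\|(I-dd^\top)Z,$$
where $Z\sim N(0,I_P)$ is independent of $(g,B,E)$. Hence
$$\frac{\Omega X^\top y}{N'}=B_{\cdot q}+\frac{\|y\|}{N'}\Omega^{1/2}Z+t\,\Omega^{1/2}d,$$
where
$$t=\|b\|\Big(\frac{\|g\|^2}{N'}-1\Big)+\frac{g^\top\varepsilon}{N'}-\frac{\|y\|\,d^\top Z}{N'} .$$

With probability tending to one, simultaneously for all $q$, we have $\|b\|\le C\sqrt N$, $\|\varepsilon\|\le CN$, and $\|y\|/N'\le\tau_0$ for a constant $\tau_0$. Gaussian and $\chi^2$ tail bounds then give $|t|\le N^{1/5}$ for all $q$.

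Add independent Gaussian noise with covariance $(\tau_0^2-\|y\|^2/N'^2)\Omega$. The result has the form $B_{\cdot q}+\xi+e$, where $\xi\sim N(0,\tau_0^2\Omega)$ is independent of $B$, and $\|e\|\le\tau_0P^{1/4}$. The nonzero entries of $B_{\cdot q}$ are independent by (A3). Apply Lemmas S3 and S4, after division by $\tau_0$, with $m=P$, $\Sigma=\Omega$ and $\zeta=0$. The summed scores $\tilde h_q$ satisfy
$$\max_q\frac{|\tilde h_q-h_q|}{P}\le Cr_N,\qquad r_N=\frac{\log\log N}{\sqrt{\log N}},$$
with probability tending to one.

*Step 2: Estimate the weighted degrees from the second half.* Put
$$w_q=\frac{c_0P}{h_q},\qquad\tilde w_q=\frac{c_0P}{\max(\tilde h_q,\,c_0P)}.$$
Both vectors lie in $[0,1]^Q$, and $\max_q|\tilde w_q-w_q|\le Cr_N$. Also, $\mathrm{FIS}(p)=QD_p(w)/(c_0P)$.

Define $\widetilde{\mathrm{FIS}}(p)=Q\tilde D_p(\tilde w)/(c_0P)$, with $\tilde D_p$ computed on the second half. That half of the design is independent of $(B,E,\tilde w)$, so Theorem 3(ii) applies. A union bound over $p$, together with $Q\asymp P$, gives
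$$\max_p|\widetilde{\mathrm{FIS}}(p)-\mathrm{FIS}(p)|\le Cr_N .\qquad∎$$
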